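# Sharp Information Loss in Bregman Cramér–Rao Bounds for Smooth One-Parameter I.I.D. Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhadumia and Kumar attached a Cramér–Rao lower bound (CRLB) to every Bregman generator $\varphi$ and observed that i.i.d. samples do not attain it in general. We study how closely they can approach it in smooth, nondegenerate one-parameter models with connected continuous support, under moment conditions. The gap is measured as a number of lost observations, in the worst case over a compact parameter interval. The generator and the statistic, which estimates its own mean, may depend arbitrarily on the sample size $n$. For the usual CRLB, the least limiting loss is given by Efron's squared curvature $\gamma^2$. We prove that for all generators the loss is asymptotically at least $\kappa^2$, the part of $\gamma^2$ orthogonal to the log-density. If $\kappa$ vanishes, the loss is asymptotically at least $\omega/n$, where $\omega$ is explicit and vanishes identically only for exponential families. Both constants are attained when the entropy has nonzero derivative, and in location families. In Fisher's problem of the Nile, a suitable generator reduces the asymptotic loss from $1/2$ to $1/(6n)$, and no generator does better.

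## 1 Introduction

Let $\mathcal X$ be a connected open subset of a Euclidean space. Let $\mu$ be Lebesgue measure on $\mathcal X$, or any measure with a positive continuous density. Consider a model $\{p_\theta:\theta\in\Theta\}$ of positive $\mu$-densities, where $\Theta$ is an open interval, and an i.i.d. sample $\mathrm X=(X_1,\dots,X_n)$ with joint density $p^n_\theta$. Write
$$L_\theta=\log p_\theta^n(\mathrm X),\qquad U_\theta=\partial_\theta L_\theta,$$
and let $I(\theta)$ be the Fisher information of one observation.

A *generator* is a twice differentiable function $\varphi$ on $(0,\infty)$ with $\varphi''>0$. Put
$$M_n^{(\varphi)}(\theta)=\int\frac{d\mu^n}{\varphi''(p_\theta^n)},\qquad G_n^{(\varphi)}(\theta)=\mathbb E_\theta\big[p^n_\theta\,\varphi''(p^n_\theta)\,U_\theta^2\big].$$
Let $V_{\varphi,\theta}$ denote variance under the escort density proportional to $1/\varphi''(p^n_\theta)$. For a statistic $T$ with mean $r(\theta)$, the $\varphi$-CRLB of Dhadumia and Kumar [4, Th. 4] states that, under regularity conditions,
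$$V_{\varphi,\theta}[T]\ \ge\ \frac{r'(\theta)^2}{M_n^{(\varphi)}(\theta)\,G_n^{(\varphi)}(\theta)}.\tag{1}$$
The choice $\varphi''(t)=1/t$ gives the usual CRLB. The choice $\varphi''(t)=t^{\alpha-1}$, which generates the divergence of Basu et al. [2], gives the $\alpha$-CRLB. Escort bounds of this kind go back to Naudts [9]. The later $(h,\tau)$-inequality [3, Th. 3.1] also has the form (1), since its escort is proportional to a fixed function of the density.

Equality holds in (1) for all $\theta$ when the *joint* density belongs to a $\mathbb B^{(\varphi)}$-family,
$$\varphi'(p_\theta^n(\mathrm x))=C(\mathrm x)+Z(\theta)+\lambda(\theta)T(\mathrm x),$$
and essentially only then [4, Th. 6]. As pointed out in [4], this structure is generally lost on taking products. The Student examples of equality there have dependent coordinates and an exponent $\alpha=-2/(\nu+n)$ that varies with $n$. This suggests a question. *If the generator may be chosen freely for each $n$, how close to equality can an i.i.d. sample come?*

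**Definition 1 (Information loss).** Let $K\subset\Theta$ be a compact interval of positive length. A pair $(\varphi,T)$ is *regular on $K$* if, for every $\theta\in K$, the quantities $M_n^{(\varphi)}$, $G_n^{(\varphi)}$ and $V_{\varphi,\theta}[T]$ are positive and finite, and $r'(\theta)=\mathbb E_\theta[TU_\theta]$. Define
$$\Delta_n(\theta;\varphi,T)=\frac1{I(\theta)}\left\{M_n^{(\varphi)}(\theta)G_n^{(\varphi)}(\theta)-\frac{r'(\theta)^2}{V_{\varphi,\theta}[T]}\right\},\qquad \Delta_n^*(K)=\inf_{\varphi,T}\ \sup_{\theta\in K}\Delta_n(\theta;\varphi,T),$$
where the infimum is over regular pairs.

Inequality (1) says that $\Delta_n\ge0$. A lower bound on $\Delta_n^*(K)$ sharpens (1) at some point of $K$, for every generator and every estimator. An upper bound limits all such sharpenings.

For the usual CRLB, the answer comes from the second-order efficiency theory of Fisher, Rao and Efron [5]. The least limiting loss is the squared statistical curvature $\gamma^2$. We show that the generator can remove exactly one component of this curvature, the one along the log-density. Call the remainder $\kappa^2$. Under the smoothness, moment and nondegeneracy conditions I–III of Section 2, we prove
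$$\liminf_n\Delta_n^*(K)\ge\max_K\kappa^2,\qquad\text{and}\qquad \liminf_n\, n\Delta_n^*(K)\ge\sup_{\operatorname{int}K}\omega\quad\text{if }\kappa\equiv0,$$
with an explicit function $\omega$. Both bounds are exact limits if the entropy has nonzero derivative on $K$, and in location families.

The condition $\kappa\equiv0$ holds for all curves in a two-parameter exponential family with carrier $\mu$. For such curved models, under the same hypotheses, a generalized bound is attained up to a factor $1+O(n^{-2})$, whereas the usual CRLB is missed by a relative amount of order $1/n$.

The closest precedent we know for removing curvature is the work of Okamoto, Amari and Takeuchi [10] and its continuation [8], where a stopping rule acts as a conformal change of the geometry. Here the sample size is fixed and the escort plays that part. The main difficulty is that the generators may oscillate on any scale and the estimators need not have any expansion. A four-point comparison (Lemma 3) deals with this. The rest of the lower bound follows the Hájek–Le Cam method of passing to a Gaussian limit [12], and ends with differential relations in the spirit of Hodges and Lehmann [7].

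Section 2 defines $\kappa$ and $\omega$ and collects the basic expansions. Section 3 proves the lower bounds. Section 4 constructs generators and estimators that attain them and gives examples. Section 5 concludes. The Appendix contains two auxiliary proofs and a computation.

## 2 An Adjusted Statistical Curvature

Let $\ell_\theta=\log p_\theta$, and let dots denote derivatives in $\theta$. We assume the following throughout.

- **I.** The function $\ell_\theta(x)$ is $C^\infty$ in $(\theta,x)$, and $\theta\mapsto p_\theta$ is injective.
- **II.** For each compact interval $K'\subset\Theta$ and each $j\ge0$, every moment of $\sup_{\vartheta\in K'}|\partial_\vartheta^j\ell_\vartheta(X_1)|$ under $p_\theta$ is bounded over $\theta\in K'$. For $j=0$, so is an exponential moment of some positive order.
- **III.** For every $\theta$, the functions $1,\ell_\theta,\dot\ell_\theta$ are linearly independent.

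By I and II, expectations of polynomials in $\ell$ and its derivatives are smooth in $\theta$ and can be differentiated under the integral. The loss $\Delta_n$ is invariant under reparametrization, so **we take $I\equiv1$**, except in the examples. Put
$$m=\mathbb E_\theta[\ell_\theta],\qquad \rho=\dot m=\mathbb E_\theta[\ell_\theta\dot\ell_\theta],\qquad \tau^2=V_\theta[\ell_\theta]-\rho^2>0.$$
Thus $-m$ is the entropy.

**Definition 2 (Adjusted curvature).** Define $b(\theta)$, $c(\theta)$ and $\xi_\theta$ by
$$\ddot\ell_\theta+1=c\,(\ell_\theta-m)+b\,\dot\ell_\theta+\xi_\theta,\qquad \xi_\theta\perp 1,\ell_\theta,\dot\ell_\theta\ \text{ in }L^2(p_\theta).\tag{2}$$
Set $\kappa^2=\mathbb E_\theta[\xi_\theta^2]$. For $d\in\mathbb R$, let
$$\Omega(\theta,d)=\tfrac23(c+d\rho^2)^2+2d^2\tau^2(\rho^2+\tau^2),$$
and define
$$\omega(\theta)=\begin{cases}\Omega\big(\theta,\tfrac12(c^2-\dot c/\rho)\big),&\rho(\theta)\ne0,\\[2pt] \Omega(\theta,0)=\tfrac23c^2,&\rho(\theta)=0.\end{cases}$$

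Efron's $\gamma^2$ is the residual variance of $\ddot\ell$ after regression on $1$ and $\dot\ell$ alone. Hence
$$\gamma^2=\kappa^2+c^2\tau^2.\tag{3}$$

**Remark 1.** We have $\kappa\equiv0$ on an interval if and only if, on that interval,
$$\ell_\theta(x)=Z(\theta)+\lambda_1(\theta)T_1(x)+\lambda_2(\theta)T_2(x).$$
Indeed, if $\xi\equiv0$, then (2) is a linear second-order differential equation with coefficients free of $x$. Conversely, under this representation $1,\ell,\dot\ell,\ddot\ell$ lie in a three-dimensional space, which the first three span by III. If in addition $\omega\equiv0$, then $c\equiv0$, and (2) integrates to a one-parameter exponential family.

Associate with a generator the weight $h(s)=e^s\varphi''(e^s)$ and the weighted score $Y_\theta=h(L_\theta)U_\theta$.

**Proposition 1.** For a regular pair,
$$\Delta_n(\theta;\varphi,T)=\mathbb E_\theta\!\left[\frac1{h(L_\theta)}\right]\ \min_{\lambda,\lambda'\in\mathbb R}\mathbb E_\theta\!\left[\frac{(Y_\theta-\lambda T-\lambda')^2}{h(L_\theta)}\right].\tag{4}$$

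*Proof.* Use the inner product $\langle F,F'\rangle=\mathbb E_\theta[FF'/h(L_\theta)]$. Then $\langle1,1\rangle=M_n^{(\varphi)}$, $\langle Y,Y\rangle=G_n^{(\varphi)}$, $\langle Y,1\rangle=0$ and $\langle Y,T\rangle=r'$. The minimum is therefore $G_n^{(\varphi)}-r'^2/(M_n^{(\varphi)}V_{\varphi,\theta}[T])$. ∎

We use the normalized sums
$$z_\theta=\frac{L_\theta-nm}{\sqrt n},\qquad u_\theta=\frac{U_\theta}{\sqrt n},\qquad w_\theta=z_\theta-\rho u_\theta,\qquad v_\theta=\frac1{\sqrt n}\sum_i\xi_\theta(X_i).$$
Under $p_\theta$, the variables $u_\theta,w_\theta,v_\theta$ are centred and uncorrelated, with variances $1,\tau^2,\kappa^2$.

Fix a compact interval $K'\subset\Theta$ containing $K$ in its interior. Write $F_n=O_*(x_n)$ if, for every $q\ge1$, $\sup_{\theta\in K}\mathbb E_\theta|F_n/x_n|^q$ is bounded for large $n$. Let $f_\vartheta$ be a linear combination of $1$, $\ell_\vartheta$ and its derivatives, with smooth coefficients. The Marcinkiewicz–Zygmund inequality and the bound $\sup|F|\le|F(\theta)|+\int|\dot F|$ give
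$$\sup_{\vartheta\in K'}\Big|\frac1n\sum_i f_\vartheta(X_i)-\mathbb E_\theta f_\vartheta\Big|=O_*(n^{-1/2}).\tag{5}$$

The following generators will turn out to be optimal. Let $\Phi$ be a smooth function on $\mathbb R$ whose first three derivatives are bounded, and set
$$\varphi_n''(t)=t^{-1}\exp\Phi(n^{-1}\log t),\qquad\text{that is,}\qquad h(s)=\exp\Phi(s/n).\tag{6}$$
A linear $\Phi$ of slope $a$ gives the $\alpha$-CRLB with $\alpha=a/n$. In general, define functions of $\theta$ by
$$\eta=e^{\Phi(m)},\qquad a=\Phi'(m),\qquad d_\Phi=\tfrac12\{a^2-\Phi''(m)\},\qquad A(\theta)=\exp\int_{\theta_0}^\theta\{b+(c-a)\rho\},$$
where $\theta_0\in K$ is fixed. Put $N=(c-a)w+v$.

**Lemma 1.** Let $s=\sqrt n(\vartheta-\theta)$. Uniformly over those $\vartheta\in K'$ for which $|s|$ is at most a given $O_*(1)$ variable,
$$u_\vartheta=u_\theta-s+O_*(n^{-1/2}),\qquad w_\vartheta=w_\theta+O_*(n^{-1/2}),\qquad v_\vartheta=v_\theta+O_*(n^{-1/2}).\tag{7}$$
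For the generator (6), with the same uniformity and with all terms evaluated at $\vartheta$,
$$\frac A\eta\,\partial_\vartheta\Big(\frac YA\Big)=-n+\sqrt n\,N+azN+d_\Phi z^2+au^2+O_*(n^{-1/2}).\tag{8}$$

*Proof.* If $\mathbb E_\theta f_\theta\equiv0$, then $\mathbb E_\theta\dot f_\theta=-\mathbb E_\theta[f_\theta\dot\ell_\theta]$. Taylor's formula and (5) now give (7).

By (2), $\ddot L=-n+\sqrt n(cz+bu+v)$. Hence
$$A\,\partial_\vartheta(Y/A)=h(L)\big\{-n+\sqrt n\,(az+N)+\Phi'(L/n)u^2\big\}.$$
Here $\Phi'(L/n)=a+O_*(n^{-1/2})$, and
$$\frac{h(L)}\eta=1+\frac{az}{\sqrt n}+\frac{\{a^2+\Phi''(m)\}z^2}{2n}+O_*(n^{-3/2}).$$
Indeed, the last remainder is at most $Cn^{-3/2}|z|^3\exp\{Cn^{-1}\sum_i\sup_{K'}|\ell_\vartheta(X_i)|\}$, and the exponential is $O_*(1)$ by II and Jensen's inequality. Multiplying out gives (8). ∎

## 3 A Lower Bound for All Bregman Generators

**Theorem 1.** Assume I–III. Let $(\varphi_n,T_n)$ be any sequence of pairs regular on $K$.

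(i) We have
$$\liminf_{n\to\infty}\ \sup_{\theta\in K}\Delta_n(\theta;\varphi_n,T_n)\ge\max_K\kappa^2.$$

(ii) If $\kappa\equiv0$ on $K$, then
$$\liminf_{n\to\infty}\ n\sup_{\theta\in K}\Delta_n(\theta;\varphi_n,T_n)\ge\sup_{\operatorname{int}K}\omega.$$

We treat the two parts together. Put $\delta_n=1$ in case (i) and $\delta_n=n^{-1/2}$ in case (ii).

Fix $\theta_0\in\operatorname{int}K$. In this section and in Appendices A and B, a subscript $t$ refers to the parameter $\theta_t=\theta_0+t/\sqrt n$. The constants $m,c,\dot c,\rho,\tau,\kappa$ are evaluated at $\theta_0$. Probabilities are computed under $\theta_0$ unless indicated otherwise.

The vector $(z_0,u_0,v_0)$ converges in law to a nondegenerate centred Gaussian vector $\mathsf Z=(z,u,v)$, where $v$ is omitted if $\kappa=0$. Put $w=z-\rho u$, so that $u,w,v$ are independent. By (7),
$$L_t-L_0=tu_0-t^2/2+O_P(n^{-1/2}).\tag{9}$$
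The laws of the sample under $\theta_t$ and $\theta_0$ are therefore mutually contiguous. For limit variables, write $\mathbb Q_t[F]=\mathbb E[e^{tu-t^2/2}F]$.

**Lemma 2.** For fixed $t$, the law of $\big((L_t-nm)/\sqrt n,\,u_0,\,v_0\big)$ converges in total variation to that of $\mathsf Z$. The law of $(z_0,L_1-L_0)$ converges in total variation to that of $(z,u-\frac12)$.

*Proof.* See Appendix A. ∎

The next lemma shows that near-equality at two neighbouring parameters determines the weight on typical values of the log-likelihood. It needs no smoothness of the weight.

**Lemma 3 (Four-point comparison).** Let $\varepsilon_n\to0$. Let $k>0$ and $y$ be measurable functions on $\mathbb R$ and $\mathbb R^2$, and let $\beta_0,\beta_1,\beta_2$ be numbers with $(\beta_0,\beta_1)\ne(0,0)$. All of these may depend on $n$. Suppose that $y=y(L_0,L_1)=L_1-L_0+\frac12+o_P(1)$ and
$$\beta_0k(L_0)\,y-\beta_1k(L_1)(y-1)-\beta_2=O_P(\varepsilon_n)\big\{|\beta_0|k(L_0)+|\beta_1|k(L_1)\big\}.\tag{10}$$
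Then there are constants $\bar k_n>0$ such that $k(L_t)=\bar k_n\{1+O_P(\varepsilon_n)\}$ for every fixed $t$.

*Proof.* Take independent standard normal variables $\zeta_0,\dots,\zeta_3$, and put
$$s_1=nm+\sqrt n\,\zeta_0,\qquad s_2=s_1+\zeta_1,\qquad s_1'=s_1+\zeta_2,\qquad s_2'=s_1+\zeta_3.$$
For each $i,j$, the vector $((s_i-nm)/\sqrt n,\ s'_j-s_i)$ converges in total variation to a nondegenerate Gaussian. By Lemma 2, the laws of $(s_i,s_j')$ and $(L_0,L_1)$ are mutually contiguous. The hypotheses therefore hold at all four pairs $(s_i,s'_j)$.

Write $y_{ij}=y(s_i,s_j')$, $x_i=\beta_0k(s_i)-\beta_2$ and $x_j'=\beta_1k(s'_j)-\beta_2$. Let $x=(x_1,x_2,x_1',x_2')$. Then (10) gives
$$y_{ij}x_i-(y_{ij}-1)x'_j=O_P(\varepsilon_n)(|\beta_2|+\|x\|),\qquad i,j=1,2.$$
Up to sign, the determinant of this linear system is
$$y_{11}y_{22}(y_{12}-1)(y_{21}-1)-y_{12}y_{21}(y_{11}-1)(y_{22}-1).$$
The limit of $(y_{11},y_{12},y_{21},y_{22})$ has a density on the hyperplane $y_{11}+y_{22}=y_{12}+y_{21}$. The determinant is nonzero at the point $(0,1,1,2)$ of this hyperplane, and hence almost everywhere on it.

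The inverse matrix is thus $O_P(1)$, so $\|x\|=O_P(\varepsilon_n)(|\beta_2|+\|x\|)$. If $\beta_2=0$, then $x\ne0$, and this relation is impossible for large $n$. Hence $\beta_2\neq0$ and $\|x\|=O_P(\varepsilon_n)|\beta_2|$. In particular,
$$\beta_0k(s_1)=\beta_2\{1+O_P(\varepsilon_n)\}.$$
Take $\bar k_n=\beta_2/\beta_0$. By Lemma 2, the law of $L_t$ is contiguous to that of $s_1$, which finishes the proof. ∎

This reduces the theorem to a Gaussian problem, in which all that remains of the generator is one function $g$ of $z$.

**Proposition 2.** Suppose that $\sup_K\Delta_n(\theta;\varphi_n,T_n)\le C\delta_n^2$ along a subsequence. Put
$$\Pi_t=\begin{cases}tv&\text{in case (i)},\\ ctu^2+\chi t^2w,\quad \chi=\tfrac12(\dot c-c^2\rho),&\text{in case (ii)}.\end{cases}$$
Then there are functions $S(\mathsf Z)$ and $g(z)$, square-integrable under every $\mathbb Q_t$, with the following property. For each rational $t$ there is an affine function $l_t$ such that
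$$\mathbb Q_t\big[\{S+\Pi_t-tg(z)+l_t(u)\}^2\big]\le C.\tag{11}$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Since $\theta_0\in\operatorname{int}K$ is arbitrary and $\kappa$ is continuous, it suffices to show that (11) forces $C\ge\kappa^2$ in case (i) and $C\ge\omega(\theta_0)$ in case (ii). Write $F_t=S+\Pi_t-tg(z)$ for real $t$.

(i) We may assume $\kappa>0$. Let
$$f_1(t)=\mathbb Q_t[F_tv]=\mathbb Q_t[Sv]+t\kappa^2,\qquad f_2(t)=\mathbb Q_t[F_t(u-t)v]=\mathbb Q_t[S(u-t)v].$$
Both are smooth, and $f_1'=f_2+\kappa^2$. Adding an affine function of $u$ to $F_t$ changes neither. By (11), Cauchy–Schwarz and continuity, $|f_1|,|f_2|\le\kappa\sqrt C$ on $\mathbb R$. Since $f_1$ is bounded, $\inf|f_1'|=0$. Hence $\kappa^2\le\kappa\sqrt C$.

(ii) Let $\mathrm{He}_i$ be the monic Hermite polynomials for the standard normal law. For $(i,j)\ne(0,0),(1,0)$, define the smooth functions
$$H_{ij}(t)=\tau^{-j}\,\mathbb Q_t\big[F_t\,\mathrm{He}_i(u-t)\,\mathrm{He}_j(w/\tau)\big].$$
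By (11), Bessel's inequality and continuity, each $H_{ij}$ is bounded on $\mathbb R$, and
$$\tfrac16H_{30}^2+\tfrac12\tau^2H_{21}^2+\tfrac12\tau^4H_{12}^2\le C.\tag{12}$$

Put $\Gamma(x)=\mathbb E\,g(z+x)$, a smooth function. Replacing $F_t$ by $g(z)$ in the definition of $H_{ij}$ gives $\rho^i\Gamma^{(i+j)}(\rho t)$. Also,
$$\partial_t\{\mathrm{He}_i(u-t)e^{tu-t^2/2}\}=\mathrm{He}_{i+1}(u-t)e^{tu-t^2/2},\qquad \partial_tF_t=cu^2+2\chi tw-g(z).$$
It follows that
$$\begin{aligned}H_{01}'&=H_{11}+2\chi t-\Gamma'(\rho t),& H_{20}'&=H_{30}+2c-\rho^2\Gamma''(\rho t),\\ H_{11}'&=H_{21}-\rho\Gamma''(\rho t),& H_{02}'&=H_{12}-\Gamma''(\rho t).\end{aligned}\tag{13}$$

Fix a smooth, compactly supported probability density $\pi$, write $\langle f\rangle=\int f(Mx)\pi(x)\,dx$, and let $M\to\infty$. If $f$ is smooth and bounded, integration by parts gives $\langle f'\rangle\to0$ and $\langle f''\rangle\to0$.

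If $\rho=0$, then (13) gives $\langle H_{30}\rangle\to-2c$, and (12) gives $C\ge\frac23c^2$.

If $\rho\neq0$, put $d=\frac12(c^2-\dot c/\rho)$. Differentiating the first relation in (13) and averaging gives $\langle\Gamma''(\rho\,\cdot)\rangle\to2\chi/\rho=-2d$. The other three relations then give
$$\langle H_{30}\rangle\to-2(c+d\rho^2),\qquad\langle H_{21}\rangle\to-2d\rho,\qquad\langle H_{12}\rangle\to-2d.$$
Averaging (12) and using Jensen's inequality yields $C\ge\Omega(\theta_0,d)=\omega(\theta_0)$. ∎

## 4 Attainment of the Lower Bounds

**Theorem 2.** Assume I–III, and let $\varphi_n$ be given by (6). There are statistics $T_n$ such that $(\varphi_n,T_n)$ is regular on $K$ for large $n$, and the following hold uniformly on $K$.

(i) We have $M_n^{(\varphi_n)}G_n^{(\varphi_n)}=nI\{1+O(n^{-1/2})\}$ and
$$\Delta_n(\theta;\varphi_n,T_n)\le\kappa^2+\tau^2\{c-\Phi'(m)\}^2+O(n^{-1/2}).$$

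(ii) If $\kappa\equiv0$ and $\Phi'(m)\equiv c$ on a neighbourhood of $K$, then
$$\Delta_n(\theta;\varphi_n,T_n)\le n^{-1}\Omega(\theta,d_\Phi)+O(n^{-3/2}).$$

*Proof.* In case (ii), take $K'$ inside the given neighbourhood. Let $\hat\theta$ be the smallest maximizer of $L_\vartheta$ over $K'$.

By I–III and compactness, $D_{KL}(p_\theta,p_\vartheta)\ge c_1(\theta-\vartheta)^2$ on $K'\times K'$ for some $c_1>0$. By (5),
$$0\le n^{-1}(L_{\hat\theta}-L_\theta)\le-c_1(\hat\theta-\theta)^2+|\hat\theta-\theta|\,O_*(n^{-1/2}).$$
Thus $\sqrt n(\hat\theta-\theta)=O_*(1)$. The event $\hat\theta\in\partial K'$ therefore has probability $O(n^{-q})$ for every $q$, and outside it $u_{\hat\theta}=0$. Now (7) gives
$$\sqrt n(\hat\theta-\theta)=u_\theta+O_*(n^{-1/2}).\tag{14}$$

Write $d=d_\Phi$, and define
$$W_\theta=\frac{Y_\theta}{A(\theta)}+\int_{\theta_0}^\theta\frac\eta A\big\{n-a-d(\rho^2+\tau^2)\big\},\qquad T_n=W_{\hat\theta}-\frac1{\sqrt n}\Big(\frac{\eta\, d\rho\, w}A\Big)_{\hat\theta}.$$
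By (8) and $z=\rho u+w$,
$$\frac A\eta\dot W=\sqrt n\,N+azN+(a+d\rho^2)(u^2-1)+2d\rho\,uw+d(w^2-\tau^2)+O_*(n^{-1/2}).\tag{15}$$

Put $R=A(\theta)(T_n-W_\theta)/\eta(\theta)$. The variable $-\eta R$ has the form $Y_\theta-\lambda T_n-\lambda'$, so Proposition 1 gives
$$\Delta_n\le\mathbb E_\theta[\eta/h(L_\theta)]\;\mathbb E_\theta[R^2\eta/h(L_\theta)].\tag{16}$$
Both $\eta/h(L_\theta)$ and its reciprocal are $1+O_*(n^{-1/2})$. This also proves the first assertion in (i).

Integrate (15) from $\theta$ to $\hat\theta$, using (7) and (14). With all terms now evaluated at $\theta$, we obtain
$$R=uN+O_*(n^{-1/2}).$$
In case (ii), $N\equiv0$ and $a=c$, and the same integration gives
$$\sqrt n\,R=\tfrac13(c+d\rho^2)(u^3-3u)+d\rho\,(u^2-1)w+d\,u(w^2-\tau^2)+O_*(n^{-1/2}).$$
Each joint moment of $(u,w,v)$ differs from its Gaussian limit by $O(n^{-1/2})$. The limiting second moment of $uN$ is $\kappa^2+\tau^2(c-a)^2$. The three terms in the last display are orthogonal in the limit, with second moments
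$$\tfrac23(c+d\rho^2)^2,\qquad 2d^2\rho^2\tau^2,\qquad 2d^2\tau^4.$$
Substituting in (16) proves both inequalities.

It remains to check regularity. For each large $n$, condition II bounds the fourth moments of $T_n$, $U_\theta$ and $h(L_\theta)^{\pm1}$ over $\theta\in K'$. The quantities in Definition 1 are therefore finite. Fubini's theorem and uniform integrability give $r'=\mathbb E_\theta[T_nU_\theta]$. Finally, $T_n$ is not constant, since $R=O_*(1)$ while $Y_\theta/\sqrt n$ has a nondegenerate limit. ∎

**Corollary 1 (Exact minimax loss).** Assume I–III. Suppose that, on a neighbourhood of $K$, either

(a) the entropy has nonzero derivative, or

(b) $m$ and $c$ are constant, as in a location family with Lebesgue measure.

Then
$$\lim_n\Delta_n^*(K)=\max_K\kappa^2.$$
If also $\kappa\equiv0$ on that neighbourhood, then
$$\lim_n\, n\Delta_n^*(K)=\max_K\omega,$$
and this limit is positive unless the model is an exponential family on $K$.

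*Proof.* In case (a), $m$ is a diffeomorphism near $K$. Choose $\Phi'=c\circ m^{-1}$ near $m(K)$, extended smoothly with compact support. Then $\Phi''(m)=\dot c/\rho$. In case (b), choose $\Phi$ with $\Phi'(m)=c$ and $\Phi''(m)=c^2$. In both cases $\Omega(\theta,d_\Phi)=\omega(\theta)$, which is therefore continuous on $K$. Apply Theorems 1 and 2 and Remark 1. ∎

**Remark 2.** Without (a) or (b), the constant $\kappa^2(\theta_0)$ is still sharp as $K$ shrinks to $\theta_0$. This follows from Theorem 2(i) for the $\alpha$-CRLB with $\alpha=c(\theta_0)/n$.

**Remark 3.** The same proofs recover the classical value. For the usual CRLB we have $h\equiv1$, and Appendix B gives $g(z)=-cz$. The proof of Theorem 1(i), with $v+cw$ in place of $v$, then gives $C\ge\gamma^2$ by (3). Theorem 2(i) with $\Phi=0$ gives the matching upper bound. Thus the minimax loss for the usual CRLB tends to $\max_K\gamma^2$.

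In a general parametrization, $\rho=\dot m/\sqrt I$, and $cI$ is the coefficient of $\ell-m$ in the regression of $\ddot\ell$ on $1,\ell,\dot\ell$. In the following examples, $\mu$ is Lebesgue measure, conditions I–III hold, and $K$ is arbitrary.

**Example 1 (Fisher's problem of the Nile [6]).** Let $p_\theta(x_1,x_2)=\exp(-e^\theta x_1-e^{-\theta}x_2)$ on $(0,\infty)^2$. Then $\ddot\ell=\ell$, $m=-2$ and $I=\tau^2=2$. Hence $\rho=\kappa=0$, $c=\frac12$ and $\gamma^2=\frac12$. Against the usual CRLB, the least limiting loss is half an observation. Over all generators,
$$\Delta_n^*(K)\sim\frac1{6n}.$$
The pair constructed above attains its $\varphi_n$-CRLB up to a factor $1+\frac1{6n^2}+o(n^{-2})$, uniformly on $K$.

**Example 2 (Normal law with known coefficient of variation).** Let $X_1=e^\theta(1+\zeta)$, where $\zeta$ is standard normal. Then
$$\ell-m=-\tfrac12(\zeta^2-1),\qquad\dot\ell=\zeta^2+\zeta-1,\qquad\ddot\ell+3=-2(\ell-m)-3\dot\ell.$$
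So $I=3$, $\rho^2=\frac13$, $\tau^2=\frac16$, $c=-\frac23$ and $\kappa=0$. The classical limiting loss is $\gamma^2=\frac2{27}$, whereas
$$\Delta_n^*(K)\sim\frac{\Omega(\theta,2/9)}n=\frac{530}{2187\,n}.$$
The $\alpha$-CRLB with $\alpha=-2/(3n)$ achieves this value.

**Example 3 (Independent Student observations).** Consider the location family of the Student $t$-distribution with $\nu$ degrees of freedom. For $\nu>2$, this is the i.i.d. model that [4] contrasts with its dependent example of equality. Here $\rho=0$, and Appendix C gives
$$I=\frac{\nu+1}{\nu+3},\qquad\tau^2=\frac{(\nu+1)^2}4\Big\{\psi_1\big(\tfrac\nu2\big)-\psi_1\big(\tfrac{\nu+1}2\big)\Big\},\qquad c=-\frac{3I}{\nu\tau^2},$$
where $\psi_1$ is the trigamma function. Consequently,
$$\lim_n\Delta_n^*(K)=\gamma^2-\frac{9I^2}{\nu^2\tau^2}>0,$$
and the limit is achieved with $\alpha=c/n$. For the Cauchy law, the least limiting loss falls from $\frac52$ to $\frac52-\frac{27}{4\pi^2}\approx1.816$, with $\alpha=-9/(2\pi^2n)$.

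## 5 Summary and Concluding Remarks

For i.i.d. samples satisfying I–III, the loss in the $\varphi$-CRLB has a lower bound that holds for every generator and every estimator. Under the hypotheses of Corollary 1 it is exact. The least loss tends to a positive constant when $\kappa\not\equiv0$ on $K$. It has exact order $1/n$ when $\kappa$ vanishes near $K$ and the model is not exponential on $K$. The optimal generators differ from the Kullback–Leibler one by a local exponent of order $1/n$, the same order as in the Student examples of [4].

These results concern the escort variance in (1), so they do not conflict with the Fisher–Rao–Efron theory of the ordinary variance. As in [4], an attaining statistic estimates its own mean, which may depend on $n$. The lower bounds hold for every prescribed estimand, but we do not claim that they are sharp for each one. Unlike $\gamma$, the adjusted curvature $\kappa$ depends on the reference measure $\mu$, as does (1) itself. Vector parameters and discrete sample spaces are not covered here.

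## Appendix

### A. Proof of Lemma 2

We use the standard splitting method, as in [1]. We also use Prokhorov's theorem [11]: standardized sums of i.i.d. real variables with a density and finite variance converge to the normal law in total variation.

Weak convergence follows from the central limit theorem and (9). Each vector in the lemma has the form $n^{-1/2}\sum_iF_n(X_i)$, with $F_n:\mathcal X\to\mathbb R^q$ given by
$$F_n=(\ell_{\theta_t}-m,\ \dot\ell_{\theta_0},\ \xi_{\theta_0})\qquad\text{or}\qquad F_n=\big(\ell_{\theta_0}-m,\ \sqrt n(\ell_{\theta_1}-\ell_{\theta_0})\big).$$
The component $\xi_{\theta_0}$ is omitted if $\kappa=0$.

By I, $F_n$ converges locally in $C^1$ to a limit $F$. By III and (2), no nontrivial linear combination of the components of $F$ is constant. Since $\mathcal X$ is connected, the partial derivatives of $F$, taken over all points, span $\mathbb R^q$. Thus $(x_1,\dots,x_q)\mapsto\sum_{i\le q}F(x_i)$ is a submersion at some point.

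The neighbourhoods in the inverse function theorem are uniform under small $C^1$ perturbations. Hence there are a cube and an $\epsilon>0$ such that, for all large $n$, the law of $\sum_{i\le q}F_n(X_i)$ dominates $\epsilon$ times the uniform law on that cube.

Divide the sample into blocks of size $q$. Each block sum can be generated so that, with probability $\epsilon$, it is an independent uniform variable on the cube. With probability tending to one, at least $n_1=\lfloor\epsilon n/(2q)\rfloor$ blocks are of this type.

The law in question is therefore within $o(1)$, in total variation, of a convolution $P_n*\nu_n$. Here $P_n$ is the law of $n^{-1/2}$ times a centred sum of $n_1$ such uniform variables. By Prokhorov's theorem, applied to each coordinate, $P_n$ converges in total variation to a nondegenerate Gaussian law $P$.

The convolutions converge weakly, so $(\nu_n)$ is tight. If $\nu_n\to\nu$ weakly along a subsequence, the densities of $P*\nu_n$ converge pointwise to that of $P*\nu$. Scheffé's lemma gives convergence in total variation. Every such subsequential limit equals the weak limit already identified. ∎

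### B. Proof of Proposition 2

We work along the given subsequence. Put $\varepsilon_n=\delta_n/\sqrt n$.

*Step 1: a reference generator.* Let $h^0(s)=\exp\{c(s-nm)/n\}$ and $Y^0_t=h^0(L_t)U_t$. This is (6) with $a=c(\theta_0)$ and $d_\Phi=c^2/2$.

At $\theta_s$, we have $N=v_0+O_P(n^{-1/2})$ in case (i), and $\sqrt nN=\dot c\,sw_0+o_P(1)$ in case (ii). Integrating (8) from $\theta_0$ to $\theta_t$ gives
$$Y_t^0=A_tY_0^0+B_t+\delta_n\{\widetilde\Pi_t(z_0,u_0,v_0)+o_P(1)\}.\tag{17}$$
Here $A_t\to1$ and $B_t/\sqrt n\to-t$ are deterministic. In case (i), $\widetilde\Pi_t=tv$. In case (ii),
$$\widetilde\Pi_t=\int_0^t\Big\{\dot c\,sw+\frac{c^2}2(z-\rho s)^2+c(u-s)^2\Big\}ds=\Pi_t+\frac{c^2}2tz^2+(\text{affine in }u).$$
The term in $z^2$ can be absorbed into $g$. It therefore suffices to prove (11) with $\widetilde\Pi_t$ in place of $\Pi_t$.

In both cases, $Y_0^0/\sqrt n$ is within $O_P(\varepsilon_n)$ of a function of $(L_0,L_1)$. In case (i) this follows from (9). In case (ii), $L_\theta$ solves a linear second-order equation with deterministic coefficients, by (2). So $L_1$ is an affine function of $(L_0,U_0)$, in which the coefficient of $U_0$ is asymptotic to $n^{-1/2}$. For large $n$, $U_0$ is thus exactly a function of $(L_0,L_1)$.

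Put $\sigma_n=-B_1/A_1\sim\sqrt n$. By (17) and (9), there is a function $y=y(L_0,L_1)=L_1-L_0+\frac12+o_P(1)$ such that
$$Y_0^0=\sigma_n\{y+O_P(\varepsilon_n)\},\qquad Y_1^0=A_1\sigma_n\{y-1+O_P(\varepsilon_n)\}.\tag{18}$$

*Step 2: the given generator is close to the reference one.* Let $h$ be the weight of $\varphi_n$, and put $k=h/h^0$. Then $Y_t=k(L_t)Y^0_t$. Let $R_t=Y_t-\lambda_tT_n-\lambda_t'$ be the minimizing residual in (4) at $\theta_t$. By Cauchy–Schwarz,
$$\mathbb E_{\theta_t}|R_t/h(L_t)|\le\sqrt C\,\delta_n.$$
Contiguity and $h^0(L_t)=1+o_P(1)$ give $R_t=O_P(\delta_n)k(L_t)$.

Some nontrivial linear combination of $R_0$ and $R_1$ does not involve $T_n$. By (18), this combination divided by $\sigma_n$ yields a relation of the form (10), so Lemma 3 applies. Multiplying $\varphi_n$ by a positive constant does not change $\Delta_n$, so we may take $\bar k_n=1$. For every fixed $t$, the variables
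$$D_t=\{k(L_t)-1\}/\varepsilon_n\qquad\text{and}\qquad R_t/\delta_n$$
are then tight, and
$$Y_t=Y_t^0+\delta_n\{(u_0-t)D_t+o_P(1)\}.\tag{19}$$

*Step 3: elimination of the estimator.* Since $Y_0/\sqrt n$ has a nondegenerate limit and $R_0=O_P(1)$, we have $\lambda_0\ne0$ for large $n$. Put $\widetilde A_t=\lambda_t/\lambda_0$. Then
$$R_t-\widetilde A_tR_0=Y_t-\widetilde A_tY_0+\text{constant}.$$
Divide by $\sqrt n(1+|\widetilde A_t|)$ and use $Y_t/\sqrt n=u_0-t+o_P(1)$. The left side tends to zero in probability, and $u_0$ has a nondegenerate limit. Hence $\widetilde A_t\to1$.

Now (17) and (19) give numbers $\beta_{n,t},\beta'_{n,t}$ such that
$$\frac{R_t-R_0}{\delta_n}=\widetilde\Pi_t(z_0,u_0,v_0)+(u_0-t)D_t-u_0D_0+\beta_{n,t}\frac{Y_0^0}{\sqrt n}+\beta'_{n,t}+o_P(1).$$
The other terms are tight, and $Y_0^0/\sqrt n$ has a nondegenerate limit. So these numbers are bounded for each $t$.

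Pass to a subsequence along which they converge for all rational $t$, and along which the family $\big(z_0,u_0,v_0,(R_t/\delta_n,D_t)_{t\text{ rational}}\big)$ converges in law. Denote its limit by $\big(\mathsf Z,(\mathsf R_t,\mathsf D_t)_t\big)$. Then, for some affine functions $l_t$,
$$\mathsf R_t=\mathsf R_0+\widetilde\Pi_t+(u-t)\mathsf D_t-u\mathsf D_0+l_t(u).\tag{20}$$
Since $h(L_t)\to1$ in probability, (4), (9) and Fatou's lemma give
$$\mathbb Q_t[\mathsf R_t^2]\le C.\tag{21}$$

*Step 4: the conditional law of $\mathsf D_t$.* We have $D_t=g_n((L_t-nm)/\sqrt n)$ for a measurable function $g_n$ that does not depend on $t$. For bounded continuous $\psi$ and $F$, Lemma 2 and (9) give
$$\mathbb E[\psi(\mathsf D_t)F(\mathsf Z)]=\lim_n\mathbb E[\psi(g_n(z))F(\mathsf Z)].$$
The right side does not depend on $t$. It is also unchanged if $F$ is replaced by the bounded continuous function $\mathbb E[F(\mathsf Z)\mid z]$. Hence all the $\mathsf D_t$ have the same conditional law given $\mathsf Z$, and this law depends only on $z$.

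We show that this law has a finite mean. Condition on $\mathsf Z$. By (20) and (21), $(u-1)\mathsf D_1-u\mathsf D_0$ is integrable, and almost surely its two coefficients are nonzero with different moduli. Order the pair $\mathsf D_0,\mathsf D_1$ as $D,D'$ so that
$$|D|\le\sigma|D'|+F,\qquad 0<\sigma<1,\quad F\ge0,\quad\mathbb EF<\infty.$$
Since $D$ and $D'$ have the same law, the function $f(x)=\mathbb E\min(|D|/x,1)$ satisfies $f(x)\le f(x/\sigma)+\mathbb EF/x$. Iterating and using $f(\infty)=0$ gives $xf(x)\le\mathbb EF/(1-\sigma)$. Letting $x\to\infty$ shows that $\mathbb E|D|<\infty$.

*Step 5: conclusion.* Put $g(z)=\mathbb E[\mathsf D_t\mid\mathsf Z]$ and $S=\mathbb E[\mathsf R_0\mid\mathsf Z]$. By (20),
$$\bar R_t:=\mathbb E[\mathsf R_t\mid\mathsf Z]=S+\widetilde\Pi_t-tg(z)+l_t(u).$$
Jensen's inequality and (21) give (11).

For square-integrability, fix a real $s$ and an integer $t>|s|$. The function $g$ differs from $\bar R_t-\bar R_{t+1}$ by a polynomial. On $\{u\ge0\}$, the density of $\mathbb Q_s$ is at most a constant times each of those of $\mathbb Q_t$ and $\mathbb Q_{t+1}$. On $\{u<0\}$, use $-t-1$ and $-t$ instead. Thus $g\in L^2(\mathbb Q_s)$ for every $s$. It follows that $S\in L^2(\mathbb Q_t)$ for integer $t$, and then for all real $t$ by the same comparison. ∎

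### C. Details of Example 3

The variable $B=\{1+(X_1-\theta)^2/\nu\}^{-1}$ has the beta law with parameters $\nu/2$ and $1/2$. We have
$$\ell=\tfrac{\nu+1}2\log B+\text{constant},\qquad\ddot\ell=-\tfrac{\nu+1}\nu(2B^2-B).$$
Both are even in $X_1-\theta$, while $\dot\ell$ is odd. The stated values of $I$ and $\tau^2$ follow from
$$\mathbb EB=\frac\nu{\nu+1},\qquad\mathbb EB^2=\frac{\nu(\nu+2)}{(\nu+1)(\nu+3)},\qquad V[\log B]=\psi_1\big(\tfrac\nu2\big)-\psi_1\big(\tfrac{\nu+1}2\big).$$
Differentiating the beta moments in the first parameter gives
$$\operatorname{Cov}(B^j,\log B)=\mathbb E[B^j]\sum_{i=0}^{j-1}\frac2{(\nu+2i)(\nu+2i+1)}.$$
Hence $\operatorname{Cov}(2B^2-B,\log B)=6/(\nu+3)^2$, so $\operatorname{Cov}(\ddot\ell,\ell)=-3I^2/\nu$ and $c=-3I/(\nu\tau^2)$. The value of $\kappa^2$ follows from (3). It is positive because $c\neq0$ and $\ell$ is unbounded, whereas $\dot\ell$ and $\ddot\ell$ are bounded.

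For $\nu=1$, we have $I=\frac12$, $\tau^2=\pi^2/3$ and $\gamma^2=V[\ddot\ell]/I^2=\frac52$.
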